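# Beyond Coordinate Changes: When Contraction and Geodesic Convexity Need Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction analysis and geodesic convexity both allow curved metrics, which no change of coordinates can produce. This paper asks whether curved metrics ever certify something that flat metrics cannot. For strict contraction of autonomous systems they do not. Every such system on $\mathbb R^n$ becomes contracting in the identity metric, with arbitrarily small loss of rate, after a smooth change of coordinates onto $\mathbb R^n$. For semi-contraction and geodesic convexity they do. In dimension at least two, all geodesically convex functions on a manifold become convex in suitable coordinates near their minimizers if and only if the manifold has constant nonnegative curvature. The same condition decides whether their natural gradient flows always have flat semi-contraction metrics. Curvature is thus removable on the sphere and essential on hyperbolic space. It can also be essential for ordinary gradient descent in the plane. Finally, a polynomial objective in five variables is shown to be geodesically convex near a minimizer in a polynomial metric, although no $C^2$ change of coordinates makes it convex or makes its natural gradient flow nonexpansive.

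## 1 Introduction

Many nonconvex problems are tractable because they are convex in other coordinates, a property known as hidden convexity [1]. Geodesic convexity (g-convexity) [2, 3] and contraction theory [4] appear to offer more. They use a metric $\Theta^\top\Theta$ in which $\Theta(x)$ need not be the Jacobian of any map. Wensing and Slotine [5] connect the two theories: a function is g-convex exactly when its natural gradient flow is semi-contracting in the natural metric. They note that a metric obtained from coordinates has zero curvature, and they illustrate the added freedom with two flows certified by curved metrics [5, Proposition 6, Examples 5 and 6].

A system has many contraction metrics, however, and exhibiting a curved one does not exclude a flat one. Is curvature ever needed?

Earlier results suggest that it might not be. Asymptotically stable systems can be made exponentially stable by coordinate changes that may be singular at the equilibrium [6]. Exponentially stable equilibria have $C^1$ linearizations [7], which extend to the whole basin [8] and are smooth under nonresonance conditions [9, 10]. These ideas have been linked to contraction through Koopman theory [11]. On the side of objectives, a smooth Polyak-Łojasiewicz function with a unique minimizer on a complete manifold is a convex quadratic in suitable global coordinates [12]. This covers all strongly g-convex functions.

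The contribution of this paper is to determine where this pattern ends. In the strict case, linearization leaves two gaps: resonances obstruct smoothness, and finite escape in backward time prevents the new coordinates from covering $\mathbb R^n$. We close both by aiming for Euclidean contraction in place of linearity. In the non-strict case we show that curvature is needed, and classify the metrics for which it can always be removed. The closest precedent is Beltrami's theorem [13], by which geodesics can be straightened locally exactly when the curvature is constant. Here the coordinates may depend on the objective, and the sign of the curvature matters.

Section 2 treats strict contraction. Section 3 treats semi-contraction and g-convexity, and Section 4 gives the polynomial example. Section 5 concludes. Three constructions are deferred to the Supporting Information.

## 2 Strict Contraction

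Unless stated otherwise, functions, vector fields and metrics are $C^\infty$. We write $\partial V$ for a Jacobian, $df$ for a differential and $\partial^2f$ for a coordinate Hessian.

### 2.1 Flat and Curved Metrics

**Definition 1 (Contraction [4]).** The system $\dot x=-V(x)$ is contracting at rate $\alpha>0$ in a metric $N$ if
$$\mathcal L_VN:=\partial_VN+(\partial V)^\top N+N\,\partial V\succeq2\alpha N .$$
It is semi-contracting if this holds with $\alpha=0$.

**Definition 2 (Convexity).** A function $f$ is convex for a torsion-free connection with Christoffel symbols $\Gamma$ if its Hessian $H=\partial^2f-df(\Gamma)$ is positive semidefinite. It is g-convex in a metric if it is convex for the Levi-Civita connection.

A metric is *flat* if its curvature vanishes or, equivalently, if it is the identity in suitable local coordinates.

Fix a metric $M$, with connection $\nabla$ and Hessian $H$. Natural gradient descent is $\dot x=-V$ with $V=M^{-1}df$. Let $N$ be a second metric, with connection $\nabla+D$ and Hessian $H_N$, and put $P=M^{-1}N$. We will use the standard identities
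$$H_N=H-df(D),\tag{1}$$
$$2N(D(a,b),c)=(\nabla_aN)(b,c)+(\nabla_bN)(a,c)-(\nabla_cN)(a,b),\tag{2}$$
$$\tfrac12\mathcal L_VN(\xi,\xi)=H(\xi,P\xi)+\tfrac12(\nabla_VN)(\xi,\xi).\tag{3}$$
For $N=M$, identity (3) is Theorem 1 of [5].

### 2.2 Removing Curvature

**Theorem 1 (Strict Contraction Never Needs Curvature).** Let $\dot x=-V(x)$ be contracting at rate $\alpha$ in a complete metric on $\mathbb R^n$, and let $0<\beta<\alpha$. There is a smooth diffeomorphism of $\mathbb R^n$ onto $\mathbb R^n$ after which the system is contracting at rate $\beta$ in the identity metric.

The proof is in Part A of the Supporting Information. The system is determined up to conjugacy by its restriction to a small ball and by the backward escape time of each trajectory. We show that Euclidean contraction places no restriction on these times.

**Example 1.** Gradient descent on $x_1^2+x_2^2+x_1^2x_2^2$ is certified in [5, Example 5] by a complete curved metric. Trajectories on the diagonal escape in finite backward time, so the flow is not conjugate to a linear flow on $\mathbb R^2$. Theorem 1 still provides a complete flat contraction metric.

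## 3 Semi-Contraction and Geodesic Convexity

Near a point where $df\ne0$, one can take $f$ as a coordinate or straighten its flow. Any local obstruction must therefore sit at a minimizer. Throughout this section $n\ge2$.

### 3.1 An Objective That Constrains Curvature

We build a convex function whose derivatives imitate every admissible pair of gradient and Hessian as its minimizer is approached. A *test* is a triple $(e,\nu,A)$ with rational entries, consisting of a vector $e\neq0$, a covector $\nu$ with $\nu(e)\ge0$, and a symmetric form $A\succeq0$.

**Proposition 1.** Let $\Gamma$ be a torsion-free connection near $0\in\mathbb R^n$ with $\Gamma_0=0$ and with $\Gamma_x(x,x)$ parallel to $x$. On a ball about $0$ there is a smooth convex $f$, minimized at $0$ and with $H\succ0$ elsewhere, with the following property. For each test there are $t_k\to0^+$ and $c_k>0$ such that
$$\big|\,c_k^{-1}(df,H)(t_ke)-(\nu,A)\,\big|\le \exp(-1/t_k).\tag{4}$$

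The proof is in Part B. We use the sign convention in which constant curvature $\kappa$ means $R(a,b)c=\kappa(\langle b,c\rangle a-\langle a,c\rangle b)$.

**Theorem 2 (Curvature Can Only Decrease).** For every metric $M$ and point $p$ there is a smooth g-convex function $f$ near $p$, with unique minimizer $p$, that has the following property. Let $N$ be any metric near $p$ such that

(i) $f$ is g-convex in $N$, or

(ii) $\dot x=-M^{-1}df$ is semi-contracting in $N$.

Then, for some symmetric form $Q\succeq0$, the curvature tensors at $p$ satisfy
$$R_N(a,b)c=R_M(a,b)c-Q(b,c)\,a+Q(a,c)\,b.\tag{5}$$
If $n=2$ and $N$ is flat, the Gauss curvature $K$ of $M$ also satisfies $dK(p)=0$.

*Proof.* Apply Proposition 1 in normal coordinates for $M$ at $p$. For a smooth function $I(t)$, write $I\trianglerighteq0$ if its first nonzero Taylor coefficient at $0$, when there is one, is positive. This holds whenever $I(t_k)\ge-C\exp(-1/t_k)$ along a sequence $t_k\to0^+$.

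*Step 1: a radial principle.* Suppose a vector field $X$ satisfies $\nu(X(te))\trianglerighteq0$ for all rational $e\ne0$ and $\nu$ with $\nu(e)\ge0$. We claim that
$$X(x)=(q_0+q_1(x))\,x+O(|x|^3),\qquad q_0\ge0,\quad q_1\text{ linear}.\tag{6}$$
When $\nu(e)=0$, both $\nu$ and $-\nu$ are allowed, so $\nu(X(te))$ vanishes to infinite order. Each homogeneous Taylor term of $X$ is therefore parallel to $x$ at rational points, and hence everywhere. Since $n\ge2$, it is a polynomial multiple of $x$. Taking $\nu(e)>0$ gives $q_0\ge0$.

*Step 2: case (i).* By (1) and the tests with $A=0$, Step 1 applies to $X=-D(\xi,\xi)$ for each constant vector $\xi$. Hence
$$D_x(b,c)=-Q_x(b,c)\,x+O(|x|^3),$$
where $Q_x$ is symmetric, affine in $x$, and $Q_0\succeq0$. Both connections have symbols of size $O(|x|)$. So, up to $O(|x|^2)$,
$$R_N(a,b)c=R_M(a,b)c-Q_x(b,c)a+Q_x(a,c)b-\big[\partial_aQ(b,c)-\partial_bQ(a,c)\big]x.\tag{7}$$
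At $x=0$ this is (5).

Now let $n=2$ and $R_N=0$. Put $S=KI-Q$ and $C_j=\partial_1Q_{2j}-\partial_2Q_{1j}$. Equation (7) gives $S_{2j}=C_jx_1$ and $S_{1j}=-C_jx_2$, up to $O(|x|^2)$. Symmetry of $S$ forces $C_1=C_2=0$. Thus $Q=KI+O(|x|^2)$, and then $0=C_1=-\partial_2K(p)$ and $0=C_2=\partial_1K(p)$.

*Step 3: case (ii).* Use (3) and the tests with $\nu=0$ and $A=w\otimes w$. They give
$$w(\xi)\,w(P_{te}\xi)\trianglerighteq0$$
for every smooth choice of $\xi=\xi(t)$. Let $w(\xi_0)=0$ and $w(\xi_1)=1$. If $w(P_{te}\xi_0)$ had finite order $k$ in $t$, one of the choices $\xi=\xi_0\pm t^{k+1}\xi_1$ would violate this relation. So $w(P_{te}\xi_0)$ vanishes to infinite order. As $w$ and $e$ range over rational values, it follows that every Taylor term of $P$ is scalar. Hence $N$ agrees to infinite order with $e^{2\psi}M$ for a smooth $\psi$.

The tests with $A=0$ now show that Step 1 applies to $X=M^{-1}d\psi$. Since $M=I+O(|x|^2)$ and $d\psi$ is closed, $q_1=0$ in (6). Thus
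$$\psi=\psi(0)+\tfrac12q_0|x|^2+O(|x|^4).$$
The connection of $e^{2\psi}M$ differs from that of $M$ by $d\psi(a)b+d\psi(b)a-M(a,b)X$. Differentiating at $0$ gives (5) with $Q=2q_0I$. If $n=2$ and $N$ is flat, then $K=\Delta_M\psi$ to infinite order at $p$. So $K=2q_0+O(|x|^2)$, and $dK(p)=0$. ∎

### 3.2 Metrics Whose Curvature Can Be Removed

**Theorem 3 (Classification).** For a connected Riemannian manifold of dimension $n\ge2$, the following are equivalent.

(a) Every smooth g-convex function defined near a minimizer is convex in some smooth chart about that point.

(b) The natural gradient flow of every such function is semi-contracting in some flat metric near that point.

(c) The sectional curvature is a nonnegative constant.

*Proof.* Assume (a) or (b), and apply Theorem 2 with $N$ flat. At each point,
$$R_M(a,b)c=Q(b,c)a-Q(a,c)b,\qquad Q\succeq0.$$
The identity $M(R_M(a,b)a,a)=0$ gives $Q(a,b)=0$ whenever $a\perp b$. Hence $Q=\kappa(p)M$, and all sectional curvatures at $p$ equal $\kappa(p)\ge0$. For $n\ge3$, Schur's lemma [13] says that such a function $\kappa$ is constant. For $n=2$, it is constant by the last assertion of Theorem 2.

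Assume (c). The flat case is immediate, so rescale and work near a minimizer $p$ on the unit sphere. Let $r$ be the distance from $p$. Convexity along radial geodesics gives $\partial_rf\ge0$.

The orthogonal projection $z$ onto the tangent plane at $p$ satisfies $\nabla dz^k=-z^kM$ and $\sum_kz^k\partial_{z^k}=\tan r\,\partial_r$. Consequently
$$\partial_z^2f=H+(\tan r\;\partial_rf)\,M\succeq0,$$
which proves (a).

The metric $N=\cos^{-4}(r/2)\,M$ is flat, by stereographic projection. Identity (3) gives
$$\tfrac12\mathcal L_VN=\cos^{-4}(r/2)\,\big[H+\tan(r/2)\,\partial_rf\;M\big]\succeq0,$$
which proves (b). ∎

### 3.3 Examples

A *ramp at $c$* will mean a smooth convex function $\mu$ that vanishes on $(-\infty,c]$ and has $\mu'>0$ on $(c,\infty)$.

**Example 2 (Hyperbolic space).** Take $f$ from Theorem 2, and let $r$ be the distance from $p$. Choose a cutoff $\chi$ equal to one for $r\le2\delta$ and supported in the domain of $f$. Choose a ramp $\mu$ at $\delta^2$. For large $\Lambda$, the function
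$$\chi f+\Lambda\mu(r^2)\tag{8}$$
is g-convex on the whole space, has a unique minimizer, and equals $f$ near $p$. The trace of (5) is $\mathrm{Ric}_N=\mathrm{Ric}_M-(n-1)Q\prec0$. So every metric that makes this objective g-convex, or its natural gradient flow semi-contracting, has negative Ricci curvature at $p$.

**Example 3 (Ordinary gradient descent).** Apply Proposition 1 to $\Gamma_x(\xi,\xi)=-|\xi|^2x$, whose Hessian is $H=\partial^2f+df(x)\,I$. Extend $f$ to $\mathbb R^n$ as in (8), with $r=|x|$, keeping $H\succeq0$. For the Euclidean gradient $V$ and any metric $N$,
$$\tfrac12\mathcal L_VN(\xi,\xi)=H(\xi,N\xi)-df(x)\,N(\xi,\xi)+\tfrac12(\partial_VN)(\xi,\xi).$$
The last two terms cancel for $N=e^{|x|^2}I$. Gradient descent is therefore globally semi-contracting in this complete metric.

Let $N$ be any semi-contraction metric near $0$. The tests with $\nu=0$ give $N=e^{2\psi}I$ to infinite order, as in Step 3. The tests with $A=0$ then give (6) for $X=d\psi-x$. Hence all sectional curvatures of $N$ at $0$ equal $-2(1+q_0)e^{-2\psi(0)}<0$. In particular, the convergence criterion of [5, Proposition 3] would cover strictly fewer objectives if it were restricted to flat metrics, already in the plane.

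## 4 A Polynomial Objective

The objectives above vanish to infinite order at the minimizer, and the proofs use higher derivatives of $N$. The next obstruction has neither feature. It comes from parallel transport along a surface of minimizers.

Write points of $\mathbb R^5$ as $(s,y)\in\mathbb R^2\times\mathbb R^3$ and tangent vectors as $\xi=(\sigma,\eta)$. Put $J(y_1,y_2,y_3)=(-y_2,y_1,0)$ and $\vartheta=s_2\,ds_1$. Consider the polynomial metrics
$$M_0=|ds|^2+|dy+\vartheta Jy|^2,\qquad M=(1+\Lambda|y|^2)\,M_0 .$$

**Theorem 4 (A Polynomial That Needs Curvature).** There are a polynomial $f$ and a constant $\Lambda>0$ such that, near $0$, $f$ is g-convex in $M$ and is minimized exactly on $\mathcal S=\{y=0\}$. No $C^2$ change of coordinates near $0$ makes $f$ convex. None makes $\dot x=-M^{-1}df$ semi-contracting in the identity metric.

The construction uses homogeneous polynomials, or forms, whose Hessians degenerate in prescribed directions.

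**Proposition 2.** Let $(n_j,v_j)$ be finitely many orthonormal pairs in $\mathbb R^3$, with the $n_j$ pairwise nonparallel and spanning $\mathbb R^3$. There are positive definite forms $\Phi$ of arbitrarily large even degree $m$ such that
$$d\Phi(n_j)=m\,n_j,\qquad \partial^2\Phi(n_j)\,v_j=0,\qquad \partial^2\Phi(y)(\eta,\eta)\ge c\,\mathrm{dist}((y,\eta),Z)^2$$
for all unit vectors $y,\eta$. Here $c>0$ and $Z=\{(\pm n_j,\pm v_j)\}$.

The proof is in Part C. We also use Hermite interpolation: forms of any sufficiently large even degree realize arbitrary 3-jets on the unit sphere at the points $n_j$, and the form can be chosen linearly in the data.

*Proof of Theorem 4.*

*Step 1: the directions.* Let $(n_0,v_0)=(e_1,e_2)$. Choose unit vectors $n_1,\dots,n_{10}$, parallel neither to each other nor to $e_1$ or $e_3$, that are not all zeros of any nonzero cubic form. For $j\ge1$, let $v_j$ be the normalization of $e_3-(n_j\cdot e_3)n_j$. Then $n_j\cdot Jv_j=0$.

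For $j\ge1$ set $\nu_j(s)=n_j$ and $v_j(s)=v_j$. Only the remaining pair moves:
$$\nu_0(s)=(1,0,s_1),\qquad v_0(s)=(s_1s_2,\,1,\,-s_2).$$
We have $\nu_0\cdot Jv_0=-1$ and $d\nu_0\cdot v_0=-s_2\,ds_1$. Thus, for every $j$ and $s$,
$$\nu_j\cdot v_j=0,\qquad d\nu_j\cdot v_j=\vartheta\;\nu_j\cdot Jv_j.\tag{9}$$
Moreover, for each $s$ and each $3\times3$ matrix $\omega$,
$$\nu_j\cdot\omega v_j=0\ \text{ for all }j\quad\Longrightarrow\quad\omega\text{ is scalar}.\tag{10}$$
Indeed, the conditions with $j\ge1$ force the cubic $|u|^2(u\cdot\omega e_3)-u_3(u\cdot\omega u)$ to vanish identically. Setting $u_3=0$ gives $\omega e_3=\lambda e_3$, and then $u\cdot\omega u=\lambda|u|^2$. So $\omega-\lambda I$ is a multiple of $J$, and the condition with $j=0$ makes it zero.

*Step 2: the objective.* Take $\Phi$ from Proposition 2, and let
$$L_sy=(y_1+s_1y_3,\;y_2,\;y_3+s_2y_2).$$
Then $L_se_1=e_1$, $L_sv_0(s)=e_2$ and $L_s^\top e_1=\nu_0(s)$. By linear interpolation, choose a form $E_s$ of degree $m$ with the 3-jet of $\Phi\circ L_s-\Phi$ at $n_0$ and zero 3-jet at the other $n_j$. Its coefficients are polynomial in $s$, and $E_0=0$. Define
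$$f(s,y)=\Phi(y)+E_s(y).$$

For small $s$ we have $f\ge c|y|^m$. Also, for unit $y,\eta$,
$$f_y(s,n_j)=m\nu_j(s),\qquad f_{yy}(s,n_j)v_j(s)=0,\qquad f_{yy}(\eta,\eta)\ge c\,\mathrm{dist}((y,\eta),Z_s)^2,\tag{11}$$
where $Z_s=\{(\pm n_j,\pm v_j(s)/|v_j(s)|)\}$. To verify the inequality near $n_j$, compare $f$ with $\Phi$ if $j\ge1$, and with $\Phi\circ L_s$ if $j=0$. The Hessians differ by $O(|s|\,|y-n_j|^2)$, which the lower bound absorbs. Away from the points $\pm n_j$, positive definiteness persists by continuity.

*Step 3: g-convexity.* The map $y\mapsto-y$ is an isometry of both $M_0$ and $M$. Their Christoffel symbols with an odd number of $y$-indices are therefore $O(|y|)$, and the others are even in $y$. Direct calculation gives $\Gamma^y(\sigma,\eta)=\vartheta(\sigma)J\eta+O(|y|^2)$. In either metric, the Hessian of $f$ evaluated on $(\xi,\xi)$ is thus
$$f_{yy}(\eta,\eta)+2\,b(\sigma,\eta)+O(|y|^m|\xi|^2),\qquad b(\sigma,\eta)=\partial_\sigma f_y\cdot\eta-\vartheta(\sigma)\,f_y\cdot J\eta.\tag{12}$$
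By (9) and (11), $b$ vanishes on $Z_s$. It is Lipschitz on the unit spheres, so (11) and homogeneity give
$$b(\sigma,\eta)^2\le C|y|^m|\sigma|^2f_{yy}(\eta,\eta).$$
Hence the Hessian in $M_0$ satisfies
$$H_0(\xi,\xi)\ge\tfrac12f_{yy}(\eta,\eta)-C_0|y|^m|\xi|^2.$$

The $M_0$-gradient of $|y|^2/2$ is $(0,y)$. The conformal change to $M$ therefore gives
$$H(\xi,\xi)=H_0(\xi,\xi)+\frac{\Lambda}{1+\Lambda|y|^2}\Big[\,mf\,M_0(\xi,\xi)-2(y\cdot\eta)\,df(\xi)\Big].$$
Euler's identity $(m-1)f_y\cdot\eta=f_{yy}(y,\eta)$ and the Cauchy-Schwarz inequality give $|f_y\cdot\eta|^2\le C|y|^mf_{yy}(\eta,\eta)$. It follows that
$$|(y\cdot\eta)\,df(\xi)|\le C|y|\big(f_{yy}(\eta,\eta)+|y|^m|\xi|^2\big).$$
First choose $\Lambda$ so that $\Lambda mf\ge4C_0|y|^m$, and then shrink the neighborhood. This gives $H\succeq0$.

*Step 4: a constraint on other metrics.* Let $N$ be a $C^1$ metric in which $f$ is g-convex or the flow is semi-contracting. We claim that along $\mathcal S$, for some one-form $\zeta$,
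$$D^y(\sigma,\xi)=\zeta(\sigma)\,\xi^y\qquad\text{for all }\sigma\in T\mathcal S\text{ and all }\xi.\tag{13}$$

Fix $s$, and put $\mathcal K_j=T\mathcal S\oplus\mathbb Rv_j(s)$. Let $B_j(\xi,\xi')=f_{yy}(s,n_j)(\eta,\eta')$, whose kernel is $\mathcal K_j$. At the point $(s,\varepsilon n_j)$, equations (11) and (12) give
$$V=m\varepsilon^{m-1}(0,\nu_j)+O(\varepsilon^m),\qquad H=\varepsilon^{m-2}B_j+O(|\varepsilon|^{m-1}),\qquad H|_{\mathcal K_j\times\mathcal K_j}=O(\varepsilon^m).\tag{14}$$
We will use both signs of $\varepsilon$, together with the fact that $m-1$ is odd.

Suppose first that $f$ is g-convex in $N$. For $\xi\in\mathcal K_j$, (1) gives
$$0\le H_N(\xi,\xi)=-m\varepsilon^{m-1}\,\nu_j\cdot D^y_{(s,0)}(\xi,\xi)+o(|\varepsilon|^{m-1}).$$
Hence $\nu_j\cdot D^y$ vanishes on $\mathcal K_j\times\mathcal K_j$. Since the $\nu_j$ span $\mathbb R^3$, we get $D^y(\sigma,\sigma')=0$. By (10), the map $\eta\mapsto D^y(\sigma,\eta)$ is scalar. This proves (13).

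Suppose next that the flow is semi-contracting in $N$. At order $\varepsilon^{m-2}$, identity (3) gives $B_j(\xi,P\xi)\ge0$, with $P$ evaluated at $(s,0)$. This quadratic form vanishes on $\mathcal K_j$, so polarization gives $P\mathcal K_j\subset\mathcal K_j$. Thus $P$ preserves $\bigcap_j\mathcal K_j=T\mathcal S$. Since $M=I$ on $\mathcal S$, the matrix $P$ is symmetric there and also preserves the $y$-space. Each $v_j$ is an eigenvector, so by (10) $P$ acts on the $y$-space as a scalar $\lambda(s)>0$.

Now $P(s,\varepsilon n_j)=P(s,0)+O(|\varepsilon|)$. By (14), $H(\xi,P\xi)=O(\varepsilon^m)$ for $\xi\in\mathcal K_j$. At order $\varepsilon^{m-1}$, identity (3) therefore shows that $\nabla_{\nu_j}N$ vanishes on $\mathcal K_j\times\mathcal K_j$. It follows that $(\nabla_\eta N)(\sigma,\sigma')=0$ and, by (10), that $(\nabla_\eta N)(\sigma,\eta')$ is symmetric in $\eta,\eta'$.

Along $\mathcal S$, the splitting into $s$- and $y$-directions is $\nabla$-parallel and $N$-orthogonal. Hence $(\nabla_\sigma N)(\sigma',\eta)=0$ and $(\nabla_\sigma N)(\eta,\eta')=d\lambda(\sigma)\,\eta\cdot\eta'$. Substitution in (2) gives (13) with $\zeta=d\lambda/(2\lambda)$.

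*Step 5: holonomy.* Suppose such an $N$ is the identity in a $C^2$ chart. The constant vector fields of that chart are $C^1$ and parallel. Choose one, $W$, with $W^y(0)=e_1$. By (13), along $\mathcal S$,
$$dW^y=-(\vartheta J+\zeta I)\,W^y .$$
The polar angle of $(W^y_1,W^y_2)$ then has differential $-\vartheta$ near $0$. This is impossible, because $d\vartheta=ds_2\wedge ds_1\ne0$. ∎

## 5 Conclusions

For autonomous strictly contracting systems, a complete flat metric always exists, although a curved one may be much easier to write down. For semi-contraction and g-convexity, curved metrics certify strictly more. Every geometry other than constant nonnegative curvature carries local examples, and the phenomenon also occurs for ordinary gradient descent and for polynomial objectives.

Theorem 4 is local, and its degree has not been optimized. We do not know whether an analytic example exists in fewer than five variables. Time-varying systems, and families of objectives that must share one metric, are not addressed here.

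## Supporting Information

### A. Proof of Theorem 1

For $n=1$, use arc length as the coordinate. Let $n\ge2$. The system has a globally attracting equilibrium [4]. Choose affine coordinates in which it is $0$ and the metric there is $I$.

Call a field *expanding* if it vanishes at $0$ and the symmetric part of its Jacobian exceeds $\beta I$. Then $V$ is expanding near a small closed ball $\mathcal B_0$ about $0$. Below, orbits follow $+V$, so they move outward. Every nonconstant orbit crosses $\Sigma=\partial\mathcal B_0$ once. Its escape time $T:\Sigma\to(0,\infty]$, measured from this crossing, is lower semicontinuous.

It suffices to construct an expanding field $\tilde V$ on $\mathbb R^n$ that equals $V$ on $\mathcal B_0$ and has the same escape times. To see this, let $\phi$ and $\tilde\phi$ be the two flows. Take the identity on $\mathcal B_0$, and send $\phi_t(\theta)$ to $\tilde\phi_t(\theta)$ for $\theta\in\Sigma$ and $0\le t<T(\theta)$. This is a bijection of $\mathbb R^n$. Locally it equals $\tilde\phi_t\circ\phi_{-t}$ for a fixed large $t$, so it is a smooth conjugacy with smooth inverse. This way of extending a conjugacy is standard [8, 9].

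**Lemma A.1.** Let $V$ be expanding near a solid ellipsoid $\mathcal E$ with $0$ in its interior, and point strictly outward on $\partial\mathcal E$. Then $V|_{\mathcal E}$ extends to an expanding field on a ball $\mathcal B\supset2\mathcal E$ about $0$ that is a constant multiple of $x$ near $\partial\mathcal B$. The travel times from $\partial\mathcal E$ to $\partial\mathcal B$ can be made arbitrarily small.

*Proof.* Write $\mathcal E=\{q\le1\}\subset\{|x|<r\}$, with $q$ a strongly convex quadratic. Let $\mu$ be a ramp at $1$ with slope one on $[2,\infty)$. Let $\chi_1$ be a cutoff equal to one for $|x|\le2r$ and zero for $|x|\ge3r$. For small $c>0$, the function
$$u=c\chi_1\mu(q)+\mu(|x|^2/r^2)$$
is convex, vanishes on $\mathcal E$, and has positive definite Hessian outside $\mathcal E$. Its gradient is $2x/r^2$ for $|x|\ge3r$.

Let $\chi_2$ be a cutoff equal to one near $\mathcal E$ and supported where $V$ is expanding and $|x|<r$. For large $\Lambda$, the field $\chi_2V+\Lambda\,du$ is expanding on $\mathcal B=\{|x|\le4r\}$. In a thin layer $1\le q\le1+\delta$, the function $q$ increases along orbits at a rate bounded below independently of $\Lambda$. Beyond the layer, $du(x)\ge u\ge c_\delta>0$. The travel time is thus $O(\delta)+O_\delta(1/\Lambda)$. ∎

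Call a field *prepared* if it is an expanding extension of $V|_{\mathcal B_0}$ to a ball about $0$ and is a constant multiple of $x$ near the boundary.

**Lemma A.2.** Let $U\subset U'$ be concentric proper caps in $\Sigma$, with $U$ closed and $U'$ open, and let $\tau,\varepsilon>0$. Every prepared field has a prepared extension, to a ball of at least twice the radius, whose additional travel time $t(\theta)$ satisfies
$$\tau\mathbf 1_U-\varepsilon\le t\le\tau\mathbf 1_{U'}+\varepsilon .$$

*Proof.* Let $\pi:\Sigma\to S^{n-1}$ give the direction in which each orbit leaves the present ball. This is a diffeomorphism. Let $e$ be the image of the center of $U$. The ellipsoid $\mathcal E_0$ with radial function
$$\rho(\omega)=\rho_{\max}\frac{1-k}{1-k\,\omega\cdot e},\qquad0<k<1,$$
has a focus at $0$. Put $t_0=\alpha^{-1}\log(1+\alpha\rho)$. Choose $\rho_{\max}$ so that $\max t_0=t_0(e)=\tau$. Choose $k$ so close to one that $t_0<\varepsilon/2$ outside $\pi(U')$.

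Take a vector field $w$ on the sphere, supported in $\pi(U')$, whose flow draws $\pi(U)$ to $e$. After some time $\ell$, the image of $\pi(U)$ lies in $\{t_0>\tau-\varepsilon/2\}$. Now extend the prepared field through four successive regions.

1. In a thin shell, use $\lambda(|x|)x$, with $\lambda$ increasing to a large constant $\Lambda_1$.
2. Next use $\Lambda_1\big(x+\chi(\log|x|)\,|x|\,w(x/|x|)\big)$, where $\chi\ge0$ is compactly supported, small in $C^1$, and has integral $\ell$. The symmetric Jacobian is at least $\Lambda_1I/2$. Directions move by the time-$\ell$ flow of $w$, and the crossing time is $O(1/\Lambda_1)$.
3. Next use $v(|x|)\,x/|x|$ with $v'\ge\alpha$, where $v(r)=\Lambda_2+\alpha r$ beyond a thin shell. Continue to the boundary of $\Lambda_2\mathcal E_0$. As $\Lambda_2\to\infty$, the time spent beyond the thin shell tends uniformly to $t_0$.
4. Apply Lemma A.1 to $\Lambda_2\mathcal E_0$.

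All these fields are expanding. With thin shells and large $\Lambda_1,\Lambda_2$, the total time is within $\varepsilon/2$ of $t_0$, evaluated at the direction reached after the second region. ∎

Repeated use of Lemma A.2 adds any positive continuous travel time $\gamma$, up to arbitrarily small uniform error. Indeed, partition $\Sigma$ into cells $Y_i$ of diameter less than $r^2$, and choose $p_i\in Y_i$. Let $U_i$ and $U_i'$ have center $p_i$ and radii $r$ and $r+r^2$. Put $\tau_i=\gamma(p_i)|Y_i|/|U_i|$. As $r\to0$, both $\sum_i\tau_i\mathbf 1_{U_i}$ and $\sum_i\tau_i\mathbf 1_{U_i'}$ tend uniformly to $\gamma$.

To finish, apply Lemma A.1 to $\mathcal B_0$, obtaining a prepared field with travel time $T_0<T$. By lower semicontinuity, there are continuous functions $T_0<\gamma_1<\gamma_2<\cdots$ converging pointwise to $T$. Extend successively so that the total travel times satisfy $\gamma_j<T_j<\gamma_{j+1}$. The radii tend to infinity. The union of these fields is a smooth expanding field on $\mathbb R^n$ with escape time $\lim T_j=T$. ∎

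### B. Proof of Proposition 1

Here Hess denotes the Hessian for $\Gamma$.

**Lemma B.1.** There is a closed ball $\mathcal B$ about $0$ with the following property. Given an interior point $x_0\ne0$, a covector $\nu$ with $\nu(x_0)>0$, and $A\succ0$, there is a smooth convex $\varphi\ge0$ on $\mathcal B$ such that:

- $\varphi$ vanishes near $0$;
- $(d\varphi,\mathrm{Hess}\,\varphi)(x_0)=(\nu,A)$;
- $\mathrm{Hess}\,\varphi\succ0$ where $|x|>2|x_0|$.

*Proof.* For a unit vector $e$, write $x=se+y$ and $\xi=\sigma e+\eta$, with $y,\eta\perp e$. The hypotheses on $\Gamma$ give, uniformly in $e$,
$$|y\cdot\Gamma_x(\xi,\xi)|\le C|y|^2\sigma^2+C|x||y|\big(|\sigma||\eta|+|\eta|^2\big).$$
Let $W=(1+as^2)|y|^2$ with $a=C+1$. Then
$$\partial^2W(\xi,\xi)=2(1+as^2)|\eta|^2+8as\sigma\,y\cdot\eta+2a|y|^2\sigma^2 .$$
On a small ball $\mathcal B$, independent of $e$, it follows that
$$\mathrm{Hess}\,W(\xi,\xi)\ge|\eta|^2+|y|^2\sigma^2.\tag{15}$$
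Shrink $\mathcal B$ so that also $\mathrm{Hess}\,|x|^2\succ0$.

Write $x_0=s_0e$ with $s_0>0$, and $\Gamma_{se}(e,e)=\gamma(s)e$. Solve
$$u''=\gamma u'+\delta,\qquad u(s_0)=0,\qquad u'(s_0)=\nu(e).$$
For small $\delta>0$ we have $u'>0$, so $u(0)<0$. Put $h=u(s)+\nu(y)+\Lambda W$. The right side of (15) vanishes on unit vectors only when $y=0$ and $\xi=\pm e$. There the Hessian of $u(s)+\nu(y)$ equals $\delta$. By compactness, $\mathrm{Hess}\,h\succ0$ on $\mathcal B$ for large $\Lambda$. Also $dh(x_0)=\nu$ and $h(0)<0=h(x_0)$.

We adjust the Hessian with a logarithmic cutoff, a standard device (see [14]). Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Add to $h$ the function
$$\tfrac12\,\chi\!\left(\frac{\log|x-x_0|}{\log\varepsilon}\right)\big(A-\mathrm{Hess}\,h(x_0)\big)(x-x_0,x-x_0).$$
It is supported in $|x-x_0|\le\varepsilon$. There the new Hessian is $(1-\chi)\,\mathrm{Hess}\,h(x_0)+\chi A+o(1)$ as $\varepsilon\to0$. It is therefore positive definite for small $\varepsilon$, and it equals $A$ at $x_0$.

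Finally, set $\varphi=\mu_1(h)+\mu_2(|x|^2)$. Here $\mu_1$ is a ramp at $h(0)/2$ with slope one near $0$, and $\mu_2$ is a ramp at $4|x_0|^2$. ∎

Enumerate the tests as $(e_k,\nu_k,A_k)$, listing each infinitely often. Inductively choose $t_k>0$ so small that $t_k<1/k$, the point $x_k=t_ke_k$ is interior to $\mathcal B$ with $|x_k|<1/k$, and $\varphi_1,\dots,\varphi_{k-1}$ vanish near $x_k$. Lemma B.1 provides $\varphi_k$ whose differential and Hessian at $x_k$ are within $\frac12\exp(-1/t_k)$ of $(\nu_k,A_k)$. Choose $c_k>0$ so that
$$c_k\|\varphi_k\|_{C^{k}}\le2^{-k},\qquad c_k\big|(d\varphi_k,\mathrm{Hess}\,\varphi_k)(x_j)\big|\le2^{-k}c_j\exp(-1/t_j)\quad(j<k).$$
Then $f=\sum_kc_k\varphi_k$ is smooth, nonnegative and zero at $0$. Its Hessian is positive definite away from $0$, and it satisfies (4). ∎

### C. Proof of Proposition 2

In orthonormal coordinates $(a,b,c)$ along $(n_j,v_j,n_j\times v_j)$, put
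$$G_j=(a^2+\delta c^2)^2+\delta^2(b^2+c^2)^2 .$$
This quartic is positive definite and convex, since
$$\partial^2G_j(\eta,\eta)\ge4(a^2+\delta c^2)(\eta_a^2+\delta\eta_c^2)+4\delta^2(b^2+c^2)(\eta_b^2+\eta_c^2).\tag{16}$$
On the unit sphere, its Hessian is positive definite except at $\pm n_j$ and $\pm v_j$. Put $G_*=\max_iG_i$. As $\delta\to0$, $G_j$ tends to $(n_j\cdot y)^4$. We may therefore fix $\delta$ so that
$$G_i(n_j)<1=G_j(n_j)\quad(i\ne j),\qquad G_j(v_j)<G_*(v_j).$$

Fix a degree $4k$ large enough for Hermite interpolation. For a large integer $l$, choose a form $q_j$ of degree $4k$ with the 3-jet of $G_j^k\sum_{i\ne j}(G_i/G_j)^l$ at $n_j$ and zero 3-jet at the other $n_i$. These data, and hence the coefficients of $q_j$, are exponentially small in $l$. Define
$$\Phi=\sum_jG_j^l-\sum_jG_j^{\,l-k}q_j,\qquad m=4l .$$
For large $l$, this form is positive definite. Below, $\theta<1$ is a constant independent of $l$, and estimates are on the unit sphere.

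Take a small cap about $n_j$ on whose closure $G_j$ strictly exceeds the other $G_i$. There $\Phi/G_j^l-1$ is exponentially small in $C^4$ and has zero 3-jet at $n_j$. This gives the two required identities at $n_j$, and the bound
$$\|\partial^2(\Phi-G_j^l)\|\le C\theta^l\,G_j^l\,|y-n_j|^2 .$$
By (16), on the same cap and for unit $\eta$,
$$\partial^2(G_j^l)(\eta,\eta)\ge l\,G_j^{l-1}\,\partial^2G_j(\eta,\eta)\ge c_1l\,G_j^l\big(|y-n_j|^2+\eta_a^2+\eta_c^2\big).$$
For large $l$, the required lower bound follows on these caps and, by evenness, on their antipodes.

At any other point $y$, choose $j$ with $G_j(y)=G_*(y)$. By compactness and the choice of $\delta$, we have $\partial^2G_j(y)\succeq c_2I$ uniformly. All the other powers $G_i^l$ are convex, and the correction has Hessian $O(\theta^lG_*^l)$. Thus $\partial^2\Phi$ is uniformly positive definite outside the caps for large $l$. ∎
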